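\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hyp}[thm]{Assumption}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}{\pi^\star}
\newcommand{\qs}{q^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{An algorithm with optimal spectral rates\\ for block-constrained variable density sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

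\begin{document}
\maketitle

\begin{abstract}
When measurements must be acquired in blocks, a target sampling density can be imitated by solving an $\ell^1$ fitting problem on a simplex, with an entropic penalty of weight $\alpha$. For $n$ measurements and blocks of length $\ell$, Boyer, Weiss and Bigot obtained a squared $\ell^1$ distance to the solution of order $(n/\ell)\,\alpha^{-2}K^{-2}$ after $K$ matrix-vector products. Later work on box-simplex games replaces $n/\ell$ by logarithmic factors. We improve the exponent of $K$. If the normalized dual Hessian at the solution has eigenvalues $\lambda_j\le Lj^{-\beta}$, our deterministic algorithm has squared error $O(L\alpha^{-2}K^{-2-\beta})$ after a start-up phase whose length does not depend on the dimensions. It knows neither $L$ nor $\beta$, and nothing is assumed about the Hessian at other points. On every instance the squared error is $O(\alpha^{-2}\min\{K^{-2},(n/\ell)K^{-3}\})$, with no logarithmic factor. For the dictionary of lines used in MRI we get the rate $K^{-5/2}\sqrt{\log K}$, uniformly in the resolution. Finally, we prove that the first two bounds are optimal up to constants among deterministic algorithms for weighted dictionaries.
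\end{abstract}

\section{Introduction}

Compressed sensing recovers a sparse signal from a few linear measurements drawn at random, and its theory recommends a density $p$ on the $n$ possible measurements. Many devices cannot take measurements one at a time. An MRI scanner, for instance, reads Fourier coefficients along curves. Boyer, Weiss and Bigot \cite{BWB} proposed to draw whole blocks from a dictionary of $m$ blocks of length $\ell$, according to the solution $\ps$ of
\begin{equation}\tag{PP}\label{PP}
\min_{\pi\in\Delta_m}\ \|M\pi-p\|_1+\alpha\sum_{j=1}^m\pi_j\log\pi_j .
\end{equation}
The $j$-th column of $M$ is the uniform distribution on the $j$-th block. Since $M$ is very large, the cost of solving \eqref{PP} is measured by the number $K$ of products of $M$ or $M^*$ with a vector. The main theorem of \cite{BWB} (Theorem 4.6 there) analyses Nesterov's method \cite{Nes05} on the dual problem and gives
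\begin{equation}\label{eq:old}
\|\pi_K-\ps\|_1^2=O\Big(\frac{n}{\ell}\cdot\frac1{\alpha^2K^2}\Big).
\end{equation}
Its authors point out that this bound depends on the dimension. They also observe that the curvature near the solution can be far smaller than the global Lipschitz constant, and they leave open a guarantee that exploits this.

The dependence on the dimension has since been reduced. Sherman's area convexity \cite{She17}, refined in \cite{JT23}, permits acceleration over an $\ell^\infty$-ball. Jambulapati, Jin, Sidford and Tian \cite[Theorem 10]{JJST} extended it to entropic penalties. With their two regularization parameters of order $\alpha$ and $\alpha\delta^2$, their solver reaches distance $\delta$ from $\ps$ in $\tilde O(1/(\alpha\delta))$ products, where $\tilde O$ hides logarithms, including those of the dimensions. This is the best high-dimensional guarantee for \eqref{PP} that we know of. It still corresponds to the rate $K^{-2}$.

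Better exponents are known for other problems. For unconstrained quadratics, the complexity adapts to the spectrum of the Hessian \cite{AL86,LZ23}. The extension to non-quadratic functions in \cite{LZ23} needs a Euclidean spectral bound at every point and loses in the exponent. For unregularized games on Euclidean balls and simplices, Karmarkar, O'Carroll and Sidford \cite{KOS25,KOS26} reach duality gap $\eps$ in $\tilde O(\eps^{-2/3})$ products, which is nearly optimal \cite{KS}. For entropic linear programs, Podlipnova et al.\ \cite{Pod26} bound the Hessian by its value at the solution plus a multiple of the gap. They use this in a Euclidean coordinate method with the usual accelerated exponent.

We show that the complexity of \eqref{PP} is controlled by the eigenvalues $\lambda_j$ of a single matrix, the normalized dual Hessian at the solution. If $\lambda_j\le Lj^{-\beta}$ with $L\ge1$, then after $O(\alpha^{-1}\log^{3/2}(2/\alpha))$ products our algorithm satisfies
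\begin{equation}\label{eq:new}
\|\pi_K-\ps\|_1^2=O\Big(\frac{L}{\alpha^2K^{2+\beta}}\Big),
\end{equation}
with constants that depend only on $\beta$. The pairs $(L,\beta)=(1,0)$ and $(n/\ell,1)$ are always valid. The first removes the logarithms from the rate of \cite{JJST}. The second gains a factor $K$ over \eqref{eq:old}. Table \ref{tab} compares the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Result & Instances & Products\\
\hline
\cite{BWB} & all & $(n/\ell)^{1/2}(\alpha\delta)^{-1}$\\
\cite{JJST} & all & $(\alpha\delta)^{-1}$ times logarithmic factors\\
Corollary \ref{cor:all} & all & $\min\{(\alpha\delta)^{-1},\ (n/\ell)^{1/3}(\alpha\delta)^{-2/3}\}$\\
Theorem \ref{thm:main} & $\lambda_j\le Lj^{-\beta}$ & $L^{1/(2+\beta)}(\alpha\delta)^{-2/(2+\beta)}$\\
\hline
\end{tabular}
\caption{Products sufficient for $\|\pi-\ps\|_1\le\delta$. The last two rows omit the additive start-up term. Both are matched by Theorem \ref{thm:lower}.}\label{tab}
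\end{table}

Section \ref{sec:not} fixes the notation. Section \ref{sec:pb} describes the problem and defines the $\lambda_j$. Section \ref{sec:opt} gives the algorithm and the main theorem. Section \ref{sec:ex} treats the dictionary of lines and the lower bounds. The longer proofs are in the appendices.

\section{Notation}\label{sec:not}

We write $\Delta_m$ for the probability simplex of $\R^m$, $B_\infty=[-1,1]^n$, $\one$ for a vector of ones and $M^*$ for the transpose of $M$. Products, functions and inequalities of vectors are understood entrywise. The notation $\mu\propto f$ means $\mu=f/\|f\|_1$, and $\osc f=\max f-\min f$. For a vector $\sigma\ge0$ we set $\ip fg_\sigma=\sum_j\sigma_jf_jg_j$ and $\|f\|_\sigma^2=\ip ff_\sigma$. For a distribution $\nu$, the variance is $\Var_\nu(f)=\min_c\|f-c\one\|_\nu^2$.

The relative entropy is $\KL(a\|b)=\sum_ja_j\log(a_j/b_j)$. We use Pinsker's inequality $\|a-b\|_1^2\le2\KL(a\|b)$ and the variational inequality
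\begin{equation}\label{eq:DV}
\ip af\le\KL(a\|b)+\log\ip b{e^f}.
\end{equation}
The letters $C,c$ denote positive absolute constants, and a subscript $\beta$ allows dependence on $\beta$. Operations on real numbers, including $\exp$ and $\log$, are exact and have unit cost.

\section{The block-constrained sampling problem}\label{sec:pb}

\subsection{Problem setting}

We allow the measurements within a block to carry unequal weights. The following is in force throughout.

\begin{hyp}\label{hyp}
The columns of $M\in\R^{n\times m}$ belong to $\Delta_n$, and its entries are at most $1/\ell$. Moreover $p\in\Delta_n$ and $0<\alpha\le1$.
\end{hyp}

The dictionaries of \cite{BWB} are those with entries in $\{0,1/\ell\}$, and the experiments there use $\alpha=10^{-2}$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\|M^*x\|_\sigma^2\le\|x\|_{M\sigma}^2\quad(\sigma\ge0),\qquad e^{M^*x}\le M^*e^x .
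\end{equation}

\subsection{The dual problem}

Write $\|M\pi-p\|_1=\max_{q\in B_\infty}\ip{M\pi-p}q$. By the minimax theorem, as in \cite[Section 4.1]{BWB}, the dual of \eqref{PP} is the minimization over $B_\infty$ of
\[
J_\alpha(q)=\ip pq+\alpha\log\sum_j\exp\big(-(M^*q)_j/\alpha\big).
\]
We fix a dual solution $\qs$. The saddle point conditions are
\begin{equation}\label{eq:saddle}
\ps\propto\exp(-M^*\qs/\alpha),\qquad \ip{M\ps-p}{q-\qs}\le0\quad\text{for all }q\in B_\infty .
\end{equation}
In particular $\osc\log\ps\le2/\alpha$.

The general form of \eqref{eq:old} involves a norm $\|\cdot\|_F$ and a $\sigma_d$-strongly convex prox-function $d:B_\infty\to[0,D]$. After $k$ iterations it reads
\[
\|\pi_k-\ps\|_1^2\le\frac{8\|M^*\|_{F\to\infty}^2D}{\alpha^2\sigma_d(k+1)(k+2)} .
\]
The Euclidean choice gives $\|M^*\|_{F\to\infty}^2D/\sigma_d=n/(2\ell)$. No choice is better when the dictionary contains a partition of the measurements.\footnote{A smaller constant is stated for $\ell^2>n$ in \cite[Proposition 4.9]{BWB}. It takes $n^{-1/2}$ as the modulus of $\frac12\|\cdot\|_2^2$ with respect to $\|\cdot\|_1$, whereas that modulus is $n^{-1}$.}

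\begin{prop}
If the dictionary contains $r$ disjoint blocks, then $\|M^*\|_{F\to\infty}^2D/\sigma_d\ge r/2$.
\end{prop}
\begin{proof}
The indicator $\one_I$ of a block satisfies $\|M^*\one_I\|_\infty=1$, so $\|\one_I\|_F\ge1/\|M^*\|_{F\to\infty}$. By strong convexity, $\max_\pm d(x\pm\one_I)\ge d(x)+\frac{\sigma_d}2\|\one_I\|_F^2$. Start at $x=0$ and apply this to the $r$ blocks in turn.
\end{proof}

This is the known obstruction to strong convexity on the cube; see \cite{ST18}.

\subsection{The spectrum at the solution}

Let $H=\alpha\nabla^2J_\alpha(\qs)$, so that $\ip x{Hx}=\Var_{\ps}(M^*x)$.

\begin{definition}
For a positive $\omega\in\Delta_n$, put
\[
W=\diag\Big(M\ps+\frac{\omega}{1+\KL(\omega\|\one/n)}\Big).
\]
We denote by $\lambda_1\ge\lambda_2\ge\cdots$ the eigenvalues of $W^{-1/2}HW^{-1/2}$, with $\lambda_j=0$ for $j>n$.
\end{definition}

The algorithm does not use $\omega$, and Section \ref{sec:opt} holds for every choice of it. The main case is $\omega=\one/n$, for which $W=\diag(M\ps+\one/n)$.

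\begin{prop}\label{prop:spec}
For every $j$, $\lambda_j\le\min\{1,\ n/(\ell j)\}$.
\end{prop}
\begin{proof}
By \eqref{eq:jensen}, $H\preceq W$. Also $H_{ii}\le\sum_jM_{ij}^2\ps_j\le W_{ii}/\ell$, so $\sum_j\lambda_j\le n/\ell$.
\end{proof}

\section{Optimization}\label{sec:opt}

Neither $H$ nor $W$ is known. The dual Hessian at an iterate need not be comparable to $H$, even when the corresponding distribution is close to $\ps$ in relative entropy, since the two distributions may differ by large factors on a set of small mass. We therefore use a primal update whose error is measured directly in $\|\cdot\|_{\ps}$. We pay for this error with a dual metric in two parts. A low-rank part learns the large eigenvalues. A diagonal part grows exponentially with the accumulated squared movement of each coordinate, and this controls the set of small mass.

\subsection{The algorithm}

\begin{definition}
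A positive $\nu\in\Delta_m$ is \emph{$\eps$-admissible} if $\KL(\ps\|\nu)\le\eps$ and $\osc\log\nu\le10/\alpha$. We set $\Lambda=\Lambda(\eps)=\log(e+1/\eps)$ and $k_0(\eps)=\lceil64\sqrt{\Lambda}/\alpha\rceil$.
\end{definition}

Algorithm \ref{alg:stage} tries to improve an $\eps$-admissible $\nu$ within $2k$ iterations. It uses the centred operator
\[
Ax=M^*x-\ip\nu{M^*x}\one .
\]
It maintains positive weights $w\in\R^n$, a vector $s\in\R^n$ and a subspace $U\subset\R^m$. Let $P$ be the orthogonal projection onto $U$ for $\ip\cdot\cdot_\nu$. The current values of $w,s,U$ define the quadratic
\[
\Psi(q)=\|q\|_w^2+4\|P(M^*q+\alpha\log\nu)\|_\nu^2+\ip sq .
\]

\begin{algorithm}[h]
\caption{$\mathrm{Stage}(\nu,\eps,k)$}\label{alg:stage}
\begin{algorithmic}[1]
\State $\tau=\alpha^2k^2\eps/64$, \ $w=w_0=\tau(M\nu+\one/n)$, \ $s=0$, \ $U=\{0\}$, \ $\rho=\nu$, \ $t=k$.
\While{$t<2k$ and $\dim U<k$}
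\State Find $z\in B_\infty$ that minimizes $\Psi$ on $B_\infty$ up to an error $\tau/k$.
\State $\mu\propto\rho^{t/(t+1)}\exp\big(-\frac{M^*z}{\alpha(t+1)}\big)$, \ $g=p-M\mu$.
\State Find $z'\in B_\infty$ that minimizes $\Psi+\alpha k\ip g\cdot$ on $B_\infty$ up to an error $\tau/k$.
\State $h=z'-z$, \ $y=Ah-PAh$.
\If{$\|y\|_\nu^2\le\frac1{16}\|h\|_w^2+\tau/k$} \Comment{accepted step}
\State $\rho\propto\mu\cdot\big(\one-\frac{Ah}{\alpha(t+1)}\big)$, \ $s\gets s+\alpha kg$, \ $t\gets t+1$, \ $v=h/4$.
\Else \Comment{rejected step}
\State $U\gets U+\R y$, \ $v=\sqrt{\tau/k}\;h/(4\|y\|_\nu)$.
\EndIf
\State $w\gets w\cdot(\one+v^2)$.
\EndWhile
\State If $t=2k$, return $\rho$. Otherwise report failure.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Resolution of \eqref{PP}}\label{alg:main}
\begin{algorithmic}[1]
\State $\nu_0=\one/m$, \ $\eps_i=(2/\alpha)(3/4)^i$.
\For{$i=0,1,2,\dots$}
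\State Run $\mathrm{Stage}(\nu_i,\eps_i,k)$ for $k=k_0(\eps_i),2k_0(\eps_i),4k_0(\eps_i),\dots$ until a run succeeds.
\State Let $\nu_{i+1}$ be the output of that run.
\EndFor
\end{algorithmic}
\end{algorithm}

We store a $\nu$-orthonormal basis $(u_a)$ of $U$ and the vectors $M(\nu u_a)$. Then $\Psi$ can be evaluated without $M$. An iteration needs only $M^*z$, $M\mu$, $M^*z'$ and at most one new vector $M(\nu u_a)$. A stage therefore uses at most $8k+1$ products.

Several ingredients are borrowed. Acceleration through an optimistic two-player game is described in \cite{WA18}. The linear factor in line 8 is the Prod update \cite{CMS07}, and optimistic updates whose second-order error is evaluated at the comparator appear in \cite{SL14}. Weights of the form $M\nu$ are used in \cite{She17,ST18}. Line 12 adapts the rule of Ene, Nguyen and Vladu \cite{ENV21}. The alternative between making progress and learning a direction comes from \cite{KOS25}. Our count of rejected steps uses a determinant, as in the analysis of greedy reduced bases \cite{DPW13}. What is new is the analysis that bounds both the progress and the rejections through the curvature at $\ps$ alone, with no dependence on the dimensions.

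\subsection{Rates of convergence}

The first proposition says that a successful stage reduces the error. The second says that a failure forces the spectrum at the solution to be large.

\begin{prop}\label{prop:success}
Let $\nu$ be $\eps$-admissible and $k\ge k_0(\eps)$. Then $\|w\|_1\le48\tau$ throughout $\mathrm{Stage}(\nu,\eps,k)$. If the stage succeeds, its output is $\frac34\eps$-admissible.
\end{prop}
\begin{proof}See Appendix \ref{app:success}.\end{proof}

\begin{prop}\label{prop:fail}
Let $\nu$ be $\eps$-admissible and $k\ge k_0(\eps)$. If $\tau\ge16$, no step is rejected. If the stage fails, then $\eps\Lambda<1/4$ and
\begin{equation}\label{eq:fail}
\alpha^2k^2\eps\le2^{13}\Big(\prod_{j=1}^k\max\{\lambda_j,\,8\eps\Lambda\}\Big)^{1/k}.
\end{equation}
\end{prop}
\begin{proof}See Appendix \ref{app:fail}.\end{proof}

Let $\pi_K$ be the last $\nu_i$ that Algorithm \ref{alg:main} has computed within $K$ products, and let
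\[
K_0(\eps)=\frac1\alpha\Big(\log\frac2\alpha+\log^{3/2}\frac2\eps\Big).
\]

\begin{thm}\label{thm:main}
Let $0<\eps\le1$. We have $\frac12\|\pi_K-\ps\|_1^2\le\KL(\ps\|\pi_K)\le\eps$ in each of the following cases.
\begin{enumerate}
\item[(i)] For some $\beta\ge0$ and $L>0$, $\lambda_j\le Lj^{-\beta}$ for all $j$, and
\[
K\ge C_\beta\Big[\Big(\frac L{\alpha^2\eps}\Big)^{1/(2+\beta)}+K_0(\eps)\Big].
\]
\item[(ii)] For some integer $r\ge0$,
\[
K\ge C\Big[\Big(\frac{\lambda_{r+1}}{\alpha^2\eps}\Big)^{1/2}+r\log^2\frac2\eps+K_0(\eps)\Big].
\]
\end{enumerate}
In particular, if $\lambda_j\le Lj^{-\beta}$ for all $j$ with $L\ge1$, then
\begin{equation}\label{eq:rate}
\|\pi_K-\ps\|_1^2\le\frac{C_\beta'L}{\alpha^2K^{2+\beta}}\qquad\text{for all }K\ge\frac{C_\beta'}\alpha\log^{3/2}\frac2\alpha .
\end{equation}
The constants $C_\beta$ and $C_\beta'$ are bounded for $\beta\in[0,1]$.
\end{thm}

The proof is in Appendix \ref{app:main}. Proposition \ref{prop:spec} now gives a bound with no spectral hypothesis.

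\begin{cor}\label{cor:all}
On every instance, for all $K\ge C\alpha^{-1}\log^{3/2}(2/\alpha)$,
\[
\|\pi_K-\ps\|_1^2\le\frac C{\alpha^2K^2}\min\Big\{1,\frac n{\ell K}\Big\}.
\]
\end{cor}

For comparison, \eqref{eq:old} is uninformative until $K$ is of order $\alpha^{-1}\sqrt{n/\ell}$.

\paragraph{Remark.} The freedom in $\omega$ gives a guarantee in terms of the local Lipschitz constant of $\nabla J_\alpha$ for the norm $\|\cdot\|_\infty$. This is the norm for which \cite{BWB} found no suitable prox-function. The local constant is $\|H\|_{\infty\to1}/\alpha$. By the little Grothendieck inequality in its semidefinite form \cite{Nes98}, for $H\neq0$ there is a positive $\omega\in\Delta_n$ with $H\preceq2\|H\|_{\infty\to1}\diag(\omega)$. Hence case (i) holds with $\beta=0$ and $L=2\log(en)\|H\|_{\infty\to1}$.

\subsection{Arithmetic cost}

The work outside the products is linear in $m+n$, while a sparse product with a dictionary costs of order $m\ell$. So, at a given accuracy, the products dominate the running time once the blocks are long enough.

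\begin{prop}\label{prop:cost}
Let $0<\eps\le1$, and stop Algorithm \ref{alg:main} at the first $i$ with $\eps_i\le\eps$.
\begin{enumerate}
\item[(i)] Apart from the products, it uses $O\big((m+n)(\alpha^2\eps)^{-5/4}\big)$ operations.
\item[(ii)] Replace the doubling by the single choice $k=\max\{k_0(\eps_i),\lceil32/(\alpha\sqrt{\eps_i})\rceil\}$. The resulting method reaches $\KL(\ps\|\nu_i)\le\eps$ in $O\big(\alpha^{-1}(\eps^{-1/2}+\log\frac2\alpha)\big)$ products. It uses $O(m+n)$ memory and $O(m+n)$ other operations per product.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

\section{Application and optimality}\label{sec:ex}

In this section $\omega=\one/n$.

\subsection{The dictionary of lines}

The MRI experiments of \cite{BWB} use the discrete lines that join opposite edges of an $N\times N$ grid. For $a,b\in\{0,\dots,N-1\}$ we take the block
\[
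\Big\{\Big(x,\ a+\Big\lfloor\frac{(b-a)x}{N-1}+\frac12\Big\rfloor\Big):x=0,\dots,N-1\Big\}
\]
and its transpose. Thus $n=N^2$, $\ell=N$ and $m=2N^2$. Let $\kappa=m\|\ps\|_\infty$. By \eqref{eq:saddle}, $1\le\kappa\le e^{2/\alpha}$ for all $N$ and $p$.

\begin{prop}\label{prop:lines}
For this dictionary, $\lambda_j\le60\kappa\sqrt{\log(ej)/j}$. Consequently, for all $K\ge C\alpha^{-1}\log^{3/2}(2/\alpha)$,
\[
\|\pi_K-\ps\|_1^2\le\frac{C\kappa\sqrt{\log K}}{\alpha^2K^{5/2}} .
\]
\end{prop}
\begin{proof}See Appendix \ref{app:lines}.\end{proof}

Here \eqref{eq:old} gives $N/(\alpha^2K^2)$. The new bound is most useful when $\kappa$ is moderate, that is, when $\ps$ is spread out. The uniform case $\kappa=1$ is the one discussed heuristically in \cite[Section 4.3]{BWB}.

\subsection{Lower bounds}

Consider a deterministic algorithm that receives $n,m,\ell,\alpha,p$. It requests $K$ adaptively chosen products with $M$ or $M^*$ and outputs $\hat\pi\in\R^m$. Its other computations are unrestricted.

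\begin{thm}\label{thm:lower}
Fix such an algorithm, $K\ge1$ and $0<\alpha\le1$.
\begin{enumerate}
\item[(i)] For each $\Gamma\ge2$ there is an instance satisfying Assumption \ref{hyp}, with $n/\ell\le\Gamma$, such that
\[
\|\hat\pi-\ps\|_1^2\ge c\min\Big\{1,\frac1{\alpha^2K^2},\frac\Gamma{\alpha^2K^3}\Big\}.
\]
\item[(ii)] For each $\beta\ge0$ and $L>0$ there is an instance satisfying Assumption \ref{hyp}, with $\lambda_j\le Lj^{-\beta}$ for all $j$, such that
\[
\|\hat\pi-\ps\|_1^2\ge c_\beta\min\Big\{1,\frac1{\alpha^2K^2},\frac L{\alpha^2K^{2+\beta}}\Big\}.
\]
\end{enumerate}
In both cases $n,m=O(K^4)$.
\end{thm}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

After its start-up phase, Algorithm \ref{alg:main} is thus optimal up to constants for all $\Gamma\ge2$, $L\ge1$ and $\beta\ge0$ at once. The hard instances have weighted blocks. This cannot be avoided when computation is unrestricted, because one exact product with $(1,2,4,\dots)$ determines a matrix with entries in $\{0,1/\ell\}$.

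\section{Conclusion}

The number of products needed to solve \eqref{PP} is governed by the spectrum of the normalized dual Hessian at the solution. This answers the two concerns raised in \cite{BWB} about \eqref{eq:old}, and it improves the exponent of $K$.

Some questions remain. We do not know whether the start-up term $K_0$ is optimal, or whether randomization can beat Theorem \ref{thm:lower}. Our constants are large and we have run no experiments, so we claim no practical gain at the image sizes tested in \cite{BWB}.

\appendix

\section{Proof of Proposition \ref{prop:success}}\label{app:success}

In this appendix and the next, $\nu$ is $\eps$-admissible and $k\ge k_0(\eps)$. Hence
\begin{equation}\label{eq:basic}
\alpha k\ge64,\qquad\tau\ge64\eps\Lambda\ge64\eps,\qquad w\ge w_0\ge\tau M\nu .
\end{equation}
The space $U$ lies in the range of $A$, so $P\one=0$ and $PM^*=PA$. Since $|h|\le2$, every step has $|v|\le1/2$. Together with the test in line 7, this gives
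\begin{equation}\label{eq:v}
v^2\le\tfrac54\log(\one+v^2)\ \text{ at every step},\qquad\|v\|_w^2\le\tau/k\ \text{ at a rejected step}.
\end{equation}
Within a step, $w$ and $P$ denote the values before the update.

We first compare $\nu$ with $\ps$. Put $\sigma=(\ps-2\nu)_+$, $\sigma'=(\nu-2\ps)_+$ and $\xi=\log(\ps/\nu)$.

\begin{lem}\label{lem:comp}
We have $\|\sigma\|_1\le\eps$, $\|\sigma'\|_1\le2\eps$ and $\alpha^2\|\xi\|_\nu^2\le196\eps$. For every positive $\zeta\in\R^n$,
\begin{equation}\label{eq:young}
\ip{M\sigma}{\log\zeta}\le\eps+\ip{M\nu}\zeta .
\end{equation}
\end{lem}
\begin{proof}
Let $\varphi(x)=x\log x-x+1$, so that $\ip\nu{\varphi(\ps/\nu)}\le\eps$. The tangent at $x=e$ gives $\varphi(x)\ge(x-2)_+$. From $\log\sqrt x\ge1-1/\sqrt x$ we get $\varphi(x)\ge(\sqrt x-1)^2\ge\frac12(1-2x)_+$. The first two claims follow.

Both $\nu$ and $\ps$ have mass one, so $\min\xi\le0\le\max\xi$ and $|\xi|\le\osc\xi\le12/\alpha$. The elementary inequality $|x|\le(2+|x|)\,|e^{x/2}-1|$ then gives $\alpha^2\xi^2\le14^2\varphi(\ps/\nu)$. This proves the third claim.

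For $a\ge0$ and $b>0$ we have $a\log b\le\varphi(a)-1+b$. Moreover $\varphi((x-2)_+)-1\le\varphi(x)$, since $0\le\varphi\le1$ on $[0,1]$ and $\varphi$ increases on $[1,\infty)$. Therefore $\sigma_j\log\zeta_i\le\nu_j\varphi(\ps_j/\nu_j)+\nu_j\zeta_i$. Multiply by $M_{ij}$ and sum over $i,j$ to get \eqref{eq:young}.
\end{proof}

\begin{lem}\label{lem:step}
Suppose that an accepted step replaces $(\rho,t)$ by $(\rho',t+1)$, with $\rho>0$. Then $\rho'>0$ and
\[
(t+1)\KL(\ps\|\rho')\le t\KL(\ps\|\rho)+\frac1\alpha\ip g{z'-\qs}+\frac{\|Ah\|_{\ps}^2}{\alpha^2(t+1)} .
\]
If $\osc\log\rho\le10/\alpha$, then $\osc\log\rho'\le10/\alpha$.
\end{lem}
\begin{proof}
Let $\eta=1/(t+1)$. By \eqref{eq:saddle},
\[
\log(\mu/\ps)=(1-\eta)\log(\rho/\ps)-\frac\eta\alpha M^*(z-\qs)+\text{const}.
\]
Take the inner product with $\mu-\ps$. The left side becomes $\KL(\mu\|\ps)+\KL(\ps\|\mu)$. On the right,
\[
\ip{\mu-\ps}{\log(\rho/\ps)}=\KL(\mu\|\ps)-\KL(\mu\|\rho)+\KL(\ps\|\rho).
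\]
Dropping nonpositive terms, we obtain
\begin{equation}\label{eq:s1}
\KL(\ps\|\mu)\le(1-\eta)\KL(\ps\|\rho)+\frac\eta\alpha\ip{M\ps-M\mu}{z-\qs}.
\end{equation}

Let $f=-\eta Ah/\alpha$. It has $\nu$-mean zero, so $|f|\le\osc f\le4\eta/\alpha\le1/2$. Thus $\rho'=\mu(\one+f)/(1+\ip\mu f)$ is positive. Since $x-x^2\le\log(1+x)\le x$ for $x\ge-1/2$,
\begin{align}
\KL(\ps\|\rho')-\KL(\ps\|\mu)&=\log(1+\ip\mu f)-\ip\ps{\log(\one+f)}\notag\\
&\le\ip{\mu-\ps}f+\|f\|_{\ps}^2=\frac\eta\alpha\ip{M\ps-M\mu}h+\frac{\eta^2}{\alpha^2}\|Ah\|_{\ps}^2 .\label{eq:s2}
\end{align}
By \eqref{eq:saddle}, $\ip{M\ps-M\mu}{z'-\qs}\le\ip g{z'-\qs}$. Adding \eqref{eq:s1} to \eqref{eq:s2} and dividing by $\eta$ proves the inequality. Finally,
\[
\osc\log\rho'\le(1-\eta)\osc\log\rho+2\eta/\alpha+2\osc f\le(1-\eta)\osc\log\rho+10\eta/\alpha .\qedhere
\]
\end{proof}

We now follow the potential
\[
V=\alpha^2kt\,\KL(\ps\|\rho)+\Big(\Psi(\qs)-\min_{B_\infty}\Psi\Big)+3\|w\|_1 .
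\]
Initially $\|w\|_1=2\tau$, so $V\le64\tau+2\tau+6\tau=72\tau$. Adding a nonnegative function to $\Psi$ increases the middle term by at most the value of that function at $\qs$. In particular, as $|\qs|\le1$, line 12 increases $V$ by at most $4\|v\|_w^2$.

\paragraph{Rejected steps.} Let $u=y/\|y\|_\nu$. Enlarging $U$ adds $4\ip u{M^*q+\alpha\log\nu}_\nu^2$ to $\Psi(q)$. By \eqref{eq:saddle}, $M^*\qs+\alpha\log\nu=-\alpha\xi+\text{const}$. With \eqref{eq:v}, the increase of $V$ is at most
\[
4\alpha^2\ip u\xi_\nu^2+4\tau/k .
\]
The successive vectors $u$ are $\nu$-orthonormal. By Bessel's inequality and Lemma \ref{lem:comp}, the first terms add up to at most $784\eps$.

\paragraph{Accepted steps.} Let $Q(x)=\|x\|_w^2+4\|PAx\|_\nu^2$ be the quadratic part of $\Psi$, and let $z^\circ$ minimize $\Psi$ on $B_\infty$. Then $\Psi(x)-\Psi(z^\circ)\ge Q(x-z^\circ)$ on $B_\infty$. In particular $Q(z-z^\circ)\le\tau/k$, and
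\[
\Psi(z')-\Psi(z^\circ)\ge Q(z'-z^\circ)\ge\tfrac12Q(h)-\tau/k .
\]
So the update of $s$ changes $\min_{B_\infty}\Psi$ by at least $\alpha k\ip g{z'}+\frac12Q(h)-2\tau/k$. It changes $\Psi(\qs)$ by $\alpha k\ip g\qs$. Add $\alpha^2k$ times the inequality of Lemma \ref{lem:step}, and use $t\ge k$. The terms in $g$ cancel. Including line 12, the increase of $V$ is at most
\begin{equation}\label{eq:dV}
\|Ah\|_{\ps}^2-2\|PAh\|_\nu^2-\tfrac14\|h\|_w^2+2\tau/k .
\end{equation}
Since $\ps\le2\nu+\sigma$, we have $\|Ah\|_{\ps}^2\le2\|PAh\|_\nu^2+2\|y\|_\nu^2+\|Ah\|_\sigma^2$. The acceptance test gives $2\|y\|_\nu^2\le\frac18\|h\|_w^2+2\tau/k$. By \eqref{eq:jensen}, \eqref{eq:basic} and Lemma \ref{lem:comp},
\[
\|Ah\|_\sigma^2\le2\|h\|_{M\sigma}^2+2\|\sigma\|_1\|h\|_{M\nu}^2\le2\|h\|_{M\sigma}^2+\tfrac1{32}\|h\|_w^2 .
\]
With $h=4v$ and \eqref{eq:v}, the quantity \eqref{eq:dV} is therefore at most
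\[
32\|v\|_{M\sigma}^2+4\tau/k\le40\ip{M\sigma}{\log(\one+v^2)}+4\tau/k .
\]

\paragraph{Summation.} There are at most $2k$ steps. After any number of them,
\[
V\le80\tau+784\eps+40\ip{M\sigma}{\log(w/w_0)} .
\]
Apply \eqref{eq:young} with $\zeta=\tau w/(40w_0)$. By \eqref{eq:basic}, $\ip{M\nu}\zeta\le\|w\|_1/40$ and $\log(40/\tau)\le\Lambda$. Hence
\[
40\ip{M\sigma}{\log(w/w_0)}\le40\eps\Lambda+40\eps+\|w\|_1 .
\]
The middle term of $V$ is nonnegative, so
\[
\alpha^2kt\,\KL(\ps\|\rho)+2\|w\|_1\le80\tau+864\eps\Lambda\le96\tau .
\]
This gives $\|w\|_1\le48\tau$. For $t=2k$ it gives $\KL(\ps\|\rho)\le48\tau/(\alpha^2k^2)=\frac34\eps$. Positivity and the bound on $\osc\log\rho$ follow from Lemma \ref{lem:step}. \qed

\section{Proof of Proposition \ref{prop:fail}}\label{app:fail}

By \eqref{eq:jensen} and \eqref{eq:basic}, $\|y\|_\nu^2\le\|Ah\|_\nu^2\le\|h\|_{M\nu}^2\le\|h\|_w^2/\tau$. So no step is rejected if $\tau\ge16$.

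Suppose now that the stage fails. Then $\eps\Lambda\le\tau/64<1/4$. Let $v_1,\dots,v_k$ be the vectors $v$ of the rejected steps. Let $X$ be the matrix with these columns, and $S=\sum_av_a^2\in\R^n$.

\paragraph{Moments of $S$.} At the $a$-th rejection, $w_0\prod_{b<a}(\one+v_b^2)\le w$. By \eqref{eq:v}, multiplying this partial product by $\one+v_a^2$ adds at most $\tau/k$ to its mass. The full product thus has mass at most $3\tau$, and \eqref{eq:v} gives
\[
\ip{M\nu}{e^{4S/5}}+\ip{\one/n}{e^{4S/5}}\le3 .
\]
Each of the two terms is at least $1$, so each is at most $2$. By \eqref{eq:DV} and \eqref{eq:jensen},
\[
\ip{M\ps}S\le\tfrac54(\eps+\log2)\le\tfrac54,\qquad\ip\omega S\le\tfrac54\big(\KL(\omega\|\one/n)+\log2\big).
\]
Consequently $\tr(X^*WX)\le5/2$. Next we use $x\le\Lambda+\eps e^x$, together with $\sigma'\le\nu$ and $\|\sigma'\|_1\le2\eps$. This gives
\[
\ip{M\sigma'}S\le\tfrac54(2\eps\Lambda+2\eps)\le5\eps\Lambda .
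\]

\paragraph{Passing from $\nu$ to $\ps$.} Let $G$ be the Gram matrix of $Av_1,\dots,Av_k$ for $\ip\cdot\cdot_\nu$. Just before the $a$-th rejection, $U$ is the span of $Av_1,\dots,Av_{a-1}$. The squared distance from $Av_a$ to this span is $\tau/(16k)$ by line 10. Hence
\begin{equation}\label{eq:det}
\det G=\big(\tau/(16k)\big)^k .
\end{equation}
Since $\nu\le2\ps+\sigma'$, every $f\in\R^m$ satisfies
\[
\Var_\nu(f)\le\|f-\ip\ps f\one\|_\nu^2\le2\Var_{\ps}(f)+\|f-\ip\ps f\one\|_{\sigma'}^2 .
\]
Thus $G\preceq2X^*HX+G'$, where $G'$ is the Gram matrix of the vectors $M^*v_a-\ip\ps{M^*v_a}\one$ for $\ip\cdot\cdot_{\sigma'}$. By \eqref{eq:jensen},
\[
\tr G'\le2\ip{M\sigma'}S+2\|\sigma'\|_1\ip{M\ps}S\le16\eps\Lambda .
\]

\paragraph{The determinant.} Write $2X^*HX+G'=2Z^*\Sigma Z$, with
\[
Z=\begin{pmatrix}W^{1/2}X\\ (G'/(16\eps\Lambda))^{1/2}\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}W^{-1/2}HW^{-1/2}&0\\0&8\eps\Lambda I_k\end{pmatrix}.
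\]
We have $\tr(Z^*Z)\le4$, so $\det(Z^*Z)\le(4/k)^k$ by the inequality of arithmetic and geometric means. For $j\le k$, the $j$-th largest eigenvalue of $\Sigma$ is $\max\{\lambda_j,8\eps\Lambda\}$. Factor $Z=OT$, where $O$ has $k$ orthonormal columns and $T$ is square. Cauchy interlacing, applied to $O^*\Sigma O$, gives
\[
\det G\le2^k\det(Z^*Z)\det(O^*\Sigma O)\le(8/k)^k\prod_{j=1}^k\max\{\lambda_j,8\eps\Lambda\}.
\]
Comparing with \eqref{eq:det} and substituting $\tau=\alpha^2k^2\eps/64$ proves \eqref{eq:fail}. \qed

\section{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:cost}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $\KL(\ps\|\one/m)\le\osc\log\ps\le2/\alpha$, so $\nu_0$ is $\eps_0$-admissible. Inductively, each doubling loop ends by Proposition \ref{prop:fail}, and each $\nu_i$ is $\eps_i$-admissible by Proposition \ref{prop:success}. It remains to count the products at the levels $i$ with $\eps_i>\eps$.

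Let $\Lambda_i=\Lambda(\eps_i)$. Let $k_i$ be the largest $k$ that fails at level $i$, with $k_i=0$ if none does. The level uses $O(k_i+\sqrt{\Lambda_i}/\alpha)$ products. There are $O(\log(2/\alpha))$ levels with $\eps_i\ge1$, and at these $\Lambda_i=O(1)$. There are $O(\log(2/\eps))$ other levels, and only these can have failures. In particular $\sum_i\sqrt{\Lambda_i}/\alpha=O(K_0(\eps))$.

(i) Let $k=k_i>0$. For $j\le k$,
\[
\max\{\lambda_j,8\eps_i\Lambda_i\}\le(k/j)^\beta\max\{Lk^{-\beta},8\eps_i\Lambda_i\}.
\]
Since $k^k/k!\le e^k$, \eqref{eq:fail} gives $\alpha^2k^2\eps_i\le2^{13}e^\beta\max\{Lk^{-\beta},8\eps_i\Lambda_i\}$. That is,
\[
k_i\le\max\Big\{\Big(\frac{2^{13}e^\beta L}{\alpha^2\eps_i}\Big)^{1/(2+\beta)},\ \frac{2^8e^{\beta/2}\sqrt{\Lambda_i}}\alpha\Big\}.
\]
The first terms form a geometric sequence in $i$. Summing proves (i), with a constant $C_\beta\ge1$ that is bounded on $[0,1]$.

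(ii) Suppose $k=k_i>r\Lambda_i$, and let $\theta=\max\{\lambda_{r+1},8\eps_i\Lambda_i\}\ge\eps_i$. Every factor in \eqref{eq:fail} is at most $2$, and all but the first $r$ are at most $\theta$. Their geometric mean is at most $2\theta\cdot\theta^{-r/k}\le2e\theta$. So in all cases
\[
k_i\le r\Lambda_i+C\sqrt{\lambda_{r+1}/(\alpha^2\eps_i)}+C\sqrt{\Lambda_i}/\alpha .
\]
Summing over the levels with $\eps<\eps_i<1$ proves (ii).

For \eqref{eq:rate}, take $\eps=(2C_\beta/K)^{2+\beta}L/\alpha^2$. If $\eps>1$, the claim follows from $\|\pi_K-\ps\|_1\le2$. Otherwise $K^{-2-\beta}\le\eps\le1$, so $\log(2/\eps)\le(2+\beta)\log(2K)$. For $C_\beta'$ large enough, $K\ge C_\beta'\alpha^{-1}\log^{3/2}(2/\alpha)$ then implies $C_\beta K_0(\eps)\le K/2$, and (i) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cost}]
In a stage with $\tau\ge16$, the space $U$ remains $\{0\}$. Then $\Psi$ is separable, and lines 3 and 5 are solved exactly by clipping. Such a stage needs $O(k(m+n))$ other operations and $O(m+n)$ memory. The choice in (ii) ensures $\tau\ge16$. As $\Lambda_i\le1+1/\eps_i$, it also satisfies $k=O(\alpha^{-1}(1+\eps_i^{-1/2}))$. Summing over $i$ proves (ii).

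In Algorithm \ref{alg:main}, each level has at most one stage with $\tau\ge16$, and its $k$ obeys the same bound. Consider a stage with $\tau<16$, that is, $k<32(\alpha^2\eps_i)^{-1/2}$. By \eqref{eq:jensen} and \eqref{eq:basic}, $Q(x)\le(1+4/\tau)\|x\|_w^2$. By Proposition \ref{prop:success}, $\|x\|_w^2\le48\tau$ on $B_\infty$.

For lines 3 and 5 we use Nesterov's method with the norm $\|\cdot\|_w$ and the prox-function $\frac12\|\cdot\|_w^2$, so that its projections are clippings. If the gradient is $L'$-Lipschitz, the error after $j$ iterations is at most $2L'\max_{B_\infty}\|x\|_w^2/j^2$ \cite[Theorem 2]{Nes05}. Here $L'=2(1+4/\tau)$, so the error is $O(1/j^2)$. Thus $O(\sqrt{k/\tau})$ iterations suffice, each of cost $O(nk)$. Computing $y$ costs $O(mk)$. The whole stage costs
\[
O\big(mk^2+nk^{3/2}(\alpha^2\eps_i)^{-1/2}\big).
\]
The sums over the doubled values of $k$ and over $i$ are geometric, and (i) follows.
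\end{proof}

\section{Proof of Proposition \ref{prop:lines}}\label{app:lines}

We first count the lines through two pixels $(x,y)$ and $(x',y')$ at sup-distance $r$. In the first family, a line is determined by $b-a$ and one of its pixels. So at most $2N$ of its lines contain a given pixel. If $r\ge1$ and a line of this family contains both pixels, then $x\ne x'$ and
\[
\Big|y-y'-\frac{(b-a)(x-x')}{N-1}\Big|\le1 .
\]
Hence $r\le2|x-x'|$, and $b-a$ lies in a fixed interval of length at most $4N/r$. This leaves at most $5N/r$ lines. Counting both families, the corresponding entry of $MM^*$ is at most $10/(N\max\{r,1\})$.

Fix $j\le n$ and let $r_0=N/\sqrt j\ge1$. Write $MM^*=B_1+B_2$, where $B_1$ keeps the entries with $r\le r_0$. At most $8r$ pixels lie at distance $r\ge1$ from a given one. Bounding the spectral norm of $B_1$ by its largest row sum, we find
\[
\|B_1\|_{2\to2}\le\frac{10}N(1+8r_0)\le\frac{90}{\sqrt j},\qquad
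\tr B_2^2\le800\sum_{r_0<r\le N}\frac1r\le800\log(ej).
\]
By Weyl's inequality, the $j$-th eigenvalue of $MM^*$ is at most $120\sqrt{\log(ej)/j}$. Now $H\preceq(\kappa/m)MM^*$, $W\succeq I/n$ and $m=2n$. The bound on $\lambda_j$ follows from the min-max principle.

For $K\ge3$ let $\theta=1/\log K$. Then $\log(ej)\le(ej)^\theta/\theta\le ej^\theta\log K$. So \eqref{eq:rate} applies with $L=100\kappa\sqrt{\log K}$ and $\beta=(1-\theta)/2\in[0,1]$. It remains to note that $K^{-\beta}=\sqrt e\,K^{-1/2}$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We hide a chain of differences behind a resisting oracle, following the method of \cite{Nem92,KS}. Lower bounds with nonnegative matrices, for packing and covering problems, are proved in \cite{DK26}.

\paragraph{The instances.} Let $T=2K$ and $N=4T^3$. The parameters are an integer $G\in[1,T]$ and $\gamma\in(0,1]$. Put
\[
R=\lceil T/G\rceil,\qquad\delta=\min\Big\{\frac12,\ \frac\gamma{192\alpha T\sqrt R}\Big\}.
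\]
Split $n=GN$ rows into $G$ groups of size $N$, and $m=TN$ columns into $T$ layers of size $N$. Let $\chi_t$ be the indicator of group number $t\bmod G$, and $\psi_t$ that of layer $t$.

For $1\le t\le T$ we shall choose $a_t\in\R^n$ and $b_t\in\R^m$ with $|a_t|\le\chi_t$ and $|b_t|\le\psi_t$. Each has zero sum and squared Euclidean norm at least $N/2$. In addition, $a_t$ is orthogonal to every earlier $a_s$, and to every entrywise product of three earlier ones, repetitions allowed. With $a_{T+1}=0$, define
\[
M_0=\frac1{2N}\sum_{t=1}^T\big[(\chi_t+\chi_{t+1})\psi_t^*+(a_t-a_{t+1})b_t^*\big],\qquad M=\gamma M_0+\frac{1-\gamma}n\one\one^* .
\]
A column $j$ of $M_0$ in layer $t$ is the sum of $(\chi_t+b_{t,j}a_t)/(2N)$ and $(\chi_{t+1}-b_{t,j}a_{t+1})/(2N)$. Each of these halves is nonnegative and supported on one group, with mass $1/2$ and entries at most $1/N$. So $M$ satisfies Assumption \ref{hyp} with $\ell=N/2$, and $n/\ell=2G$. Let
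\[
\tilde\pi=\frac\one m+\frac\delta T\sum_t\frac{b_t}{\|b_t\|_2^2},\qquad p=M\tilde\pi .
\]
Then $|m\tilde\pi-\one|\le2\delta\le1$, so $\tilde\pi\in\Delta_m$. Moreover
\begin{equation}\label{eq:p}
M_0\tilde\pi=\frac1{2NT}\Big[\sum_{t=1}^T(\chi_t+\chi_{t+1})+\delta a_1\Big].
\end{equation}
Thus $p$ depends on $a_1$ only.

\paragraph{The oracle.} Choose $a_1$ and reveal $p$. At the $s$-th query, choose $b_s$ and $a_{s+1}$ orthogonal to all query vectors of their dimension received so far, the $s$-th included. After the output, choose the remaining vectors orthogonal to all queries of their dimension, and with $b_t\perp\hat\pi$ for $t>K$.

Each choice imposes at most $1+K+T+T^3\le N/2$ homogeneous linear conditions on a point of $[-1,1]^N$. A vertex of the resulting polytope has at least $N/2$ coordinates equal to $\pm1$, so the choice is possible. The answer to the $s$-th query involves only $a_1,\dots,a_{s+1}$ and $b_1,\dots,b_s$. Hence all answers are consistent with the final matrix.

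\paragraph{A moment inequality.} Fix a group and let $\E$ be the average over it. Let $Y=\sum c_ta_t$ and $B=\sum c_t^2$, where $t$ runs over the at most $R$ indices of this group. By orthogonality, $\E Y=0$ and $B/2\le\E Y^2\le B$.

We also have $\E Y^4\le4B^2$, by induction on the number of terms. Indeed a further term $xa_t$ is orthogonal to $Y^3$, so
\[
\E(Y+xa_t)^4\le4B^2+6x^2B+4|x|^3\sqrt B+x^4\le4(B+x^2)^2 .
\]
H\"older's inequality $\E Y^2\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}$ now gives $\E|Y|\ge\sqrt B/6$. For any constant $x$ we have $|x|\le\E|x+Y|$, and therefore
\begin{equation}\label{eq:khin}
\E|x+Y|\ge\tfrac12\E|Y|\ge\frac1{12\sqrt R}\sum|c_t| .
\end{equation}

\paragraph{The error.} Let $f_t=\ip{b_t}{\ps-\tilde\pi}$ and $f_0=0$. On each group, $2NM_0(\ps-\tilde\pi)$ has the form $x+Y$ with $c_t=f_t-f_{t-1}$. Summing \eqref{eq:khin} over the groups gives
\[
\|M_0(\ps-\tilde\pi)\|_1\ge\frac1{24\sqrt R}\sum_{t=1}^T|f_t-f_{t-1}|\ge\frac{\max_t|f_t|}{24\sqrt R}.
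\]
On the other hand, compare the objective of \eqref{PP} at $\ps$ and at $\tilde\pi$. Since $\KL(\tilde\pi\|\one/m)\le\|m\tilde\pi-\one\|_{\one/m}^2\le4\delta^2$, we get $\|M\ps-p\|_1\le4\alpha\delta^2$. That is,
\begin{equation}\label{eq:res}
\|M_0(\ps-\tilde\pi)\|_1\le\frac{4\alpha\delta^2}\gamma\le\frac\delta{48T\sqrt R}.
\end{equation}
So $|f_t|\le\delta/(2T)$, and $\ip{b_t}\ps\ge\delta/(2T)$ for every $t$. The $b_t$ have disjoint supports, whence
\[
\|\ps-\hat\pi\|_1\ge\sum_{t>K}\ip{b_t}{\ps-\hat\pi}\ge\delta/4 .
\]

\paragraph{Proof of (i).} Take $\gamma=1$ and $G=\min\{T,\lfloor\Gamma/2\rfloor\}$. Then $n/\ell\le\Gamma$ and $R\le2T/G$. Hence $\delta^2\ge c\min\{1,G/(\alpha^2K^3)\}$, which gives the claim.

\paragraph{Proof of (ii).} Take $G=T$, so that $R=1$, and $\gamma^2=\min\{1,L(2T)^{-\beta}/4\}$. Then $\delta^2$ has the required order, and it remains to check the spectrum.

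By \eqref{eq:p}, $M_0\tilde\pi$ gives mass $1/T$ to each group. By \eqref{eq:res}, $M_0\ps$ gives each group mass at most $2/T$. Each entry of a column of $M_0$ is at most $2/N$ times the mass of that column on the same group. Hence $M_0\ps\le(4/n)\one$, and
\[
\ip x{Hx}=\gamma^2\Var_{\ps}(M_0^*x)\le\gamma^2\|x\|_{M_0\ps}^2\le4\gamma^2\ip x{Wx}.
\]
The rank of $H$ is at most that of $M_0$, which is at most $2T$. So $\lambda_j\le4\gamma^2\le Lj^{-\beta}$ for $j\le2T$, and $\lambda_j=0$ for $j>2T$. \qed

\end{document}
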